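\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cH{\mathcal{H}}
\newcommand\cS{\mathcal{S}}
\newcommand\cU{\mathcal{U}}
\newcommand\cX{\mathcal{X}}
\newcommand\x{\bm{x}}
\newcommand\e{\bm{e}}
\newcommand\uu{\bm{u}}
\newcommand\vv{\bm{v}}
\newcommand\tht{\bm{\theta}}
\newcommand\mo{\bm{\mu}}
\newcommand\sg{\bm{\sigma}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\Ver{\mathsf{V}}
\newcommand\Lab{\mathsf{L}}
\newcommand\lol{\textsc{lol}}

\title{Loss factorization, untrusted data\\ and the sample complexity of verifying linear models}
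\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many trusted examples are needed to verify that a linear model, trained by an untrusted party, has risk within $\epsilon$ of the optimum. The models have dimension $d$ and bounded predictions, and the distribution is arbitrary. For every convex Lipschitz loss, $O(\sqrt d/\epsilon^2)$ examples suffice, and this is tight for hinge loss. For logistic and square loss the answer is $\Theta(\min\{\sqrt d/\epsilon^2,\,d^{3/4}/\epsilon\})$. For every non-convex loss it is $\Theta(d/\epsilon^2)$, as much as learning. This settles, for bounded linear models, the open question of when \textsc{pac} verification is cheaper than learning.

The approach rests on loss factorization, by which labels affect the risk only through a mean operator. We show how to certify that vector with far fewer examples than it takes to estimate it. When unlabelled data are free, $o(d)$ labels suffice exactly for the losses that are convex or linear-odd. For halfspaces under $01$ loss no saving is possible, even for improper verifiers.
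\end{abstract}

\section{Introduction}

Training is often delegated to a party that has more data than the user, and whom the user has no reason to trust. A small holdout sample reveals the risk of the model that comes back. It does not reveal whether a much better model was available. \citet{grsy} formalized this second task as \emph{\textsc{pac} verification}, and asked when it takes fewer examples than learning. They found a quadratic saving for a class of functions on the line. \citet{ms} proved that no class allows a larger saving, and asked for protocols for further classes of interest. To our knowledge, no distribution-free saving was known for logistic regression, support vector machines or least squares. We answer the question for bounded linear models in dimension $d$, and for all Lipschitz margin losses:

\emph{A linear model can be verified with $o(d)$ examples if and only if the loss is convex. It can be verified with $o(d)$ labels if and only if the loss is convex or linear-odd. In both cases $O(\sqrt d)$ suffice at fixed accuracy, and the prover sends a single message.}

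\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
loss & learning & verification & verification, labels only\\
\midrule
convex, affine near $0$ (hinge) & $d/\epsilon^2$ & $\sqrt d/\epsilon^2$ & $\sqrt d/\epsilon^2$\\
strongly convex (logistic, square) & $d/\epsilon$ & $\min\{\sqrt d/\epsilon^2,\ d^{3/4}/\epsilon\}$ & $\sqrt d/\epsilon$\\
non-convex, linear-odd & $d/\epsilon^2$ & $d/\epsilon^2$ & $O(\sqrt d/\epsilon^2)$\\
neither convex nor linear-odd & $d/\epsilon^2$ & $d/\epsilon^2$ & $d/\epsilon^2$\\
$01$ loss on halfspaces & $d/\epsilon^2$ & $d/\epsilon^2$ & $d/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of trusted examples. Entries without $O(\cdot)$ are tight up to constants that depend on the loss. The first two rows assume $l(t)<l(0)$ for some $t>0$. The last two columns are our contribution.}\label{tab}
\end{table}

\subsection{Contribution and related work}

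We start from the factorization of \citet{pnnc}. For a \emph{linear-odd loss} (\lol), the risk is a label-free term plus a linear function of one vector, the mean operator. Those authors estimate this vector from weak labels and then learn as usual. We treat it instead as a claim to be checked. Our main tool certifies a mean operator computed on untrusted data, using $O(\sqrt d/\epsilon^2)$ trusted examples. This verifies any \lol~once the label-free term is known. It also verifies any convex loss, whose gradient is a reweighted mean operator.

Factorization also explains the exponent $3/4$ in Table~\ref{tab}. Logistic and square loss are learned at a fast rate because of their curvature, all of which lies in the label-free term. A dishonest prover can overstate the curvature along one hidden direction. The best verifier balances the cost of measuring curvature against the cost of checking the mean operator more finely, and we prove a matching lower bound.

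The closest results concern $01$ loss. \citet{grsy} verify $d$ thresholds on the line with about $\sqrt d$ examples, and construct a class whose proper verification needs nearly $d$. \citet{ms} prove an $\Omega(\sqrt d/\epsilon^2)$ bound for every class of \textsc{vc} dimension $d$, and match its dependence on $d$ for unions of intervals. They expect some class to need nearly $d$ examples even from improper verifiers; we show that halfspaces do. The protocols just mentioned split the domain into few cells and test the distribution of the cells, as in \citet{cg}. A comparable partition of $\R^d$ has exponentially many cells.

\citet{gur} give protocols for Boolean functions, with provers that can query the target. Our labels may be noisy, and our prover has only random examples. \citet{nk} certify executions of statistical query algorithms, and \citet{bdf} study distribution testing against bounded classes of distinguishers. With no prover, \citet{kv} estimate the best linear risk from $O(\sqrt d)$ examples, under isotropy and further distributional assumptions. Borrowed techniques are credited where they are used.

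Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:cert} certifies the mean operator, and Section~\ref{sec:ver} derives the protocols. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:disc} discusses extensions and limits. The longer proofs are in the Appendix.

\section{Learning setting and background}\label{sec:setting}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. $M^+$ is the pseudoinverse of $M$, and $\e_i$ is the $i$-th basis vector. Examples $(\x,y)$ are drawn from an arbitrary distribution $\cD$ on $\cX\times\{-1,1\}$; we call $\x$ the observation.

A \emph{bounded linear problem} is a pair of compact sets $\cX,\cH\subset\R^d$, with $\cH$ convex and $|\ip{\tht}{\x}|\le1$ for all $\tht\in\cH$ and $\x\in\cX$. This covers the unit balls of any norm and its dual. We put $\cU=\cH-\cH$, so that $|\ip{\uu}{\x}|\le2$ for $\uu\in\cU$. Except for the $01$ loss of Theorem~\ref{th:01}, a loss is a $1$-Lipschitz function $l:[-1,1]\to\R$. Other ranges and Lipschitz constants follow by rescaling. The risk is $R(\tht)=\E\, l(y\ip{\tht}{\x})$. A predictor is \emph{$\epsilon$-optimal} if its risk is at most $\min_{\cH}R+\epsilon$, where $\epsilon\in(0,1)$.

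\begin{definition}[\citealp{grsy}]
In a verification protocol, a verifier with private coins and $m$ private i.i.d.\ examples exchanges messages with a prover. It then rejects or outputs some $\tht\in\cH$. The following must hold for every $\cD$.
\begin{itemize}
\item \emph{Completeness.} With the honest prover, the verifier outputs an $\epsilon$-optimal model with probability at least $2/3$.
\item \emph{Soundness.} With any prover, even an unbounded one that knows $\cD$, the verifier outputs a model that is not $\epsilon$-optimal with probability at most $1/3$.
\end{itemize}
An \emph{improper} verifier may output any function $h:\cX\to[-1,1]$.
\end{definition}

The verifier's data are \emph{trusted}, and data supplied by the prover are \emph{untrusted}. Let $\Ver_l(d,\epsilon)$ be the least $m$ that suffices for all bounded linear problems in dimension $d$. Let $\Lab_l(d,\epsilon)\le\Ver_l(d,\epsilon)$ be the same quantity when trusted unlabelled observations are free.

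A learner is a verifier that ignores the prover. Hence $\Ver_l=O(d/\epsilon^2)$ by uniform convergence (Lemma~\ref{lem:uc}). For a fixed strongly convex loss, $O(d/\epsilon)$ examples suffice for learning \citep{gs}. In what follows, the constants in upper bounds are universal. Lower bounds hold for $d\ge d_0$ and $\epsilon\le\epsilon_0$, where $d_0$, $\epsilon_0$ and the constants depend only on $l$.

\subsection{Background: factorization and the mean operator}

Split the loss into its even and odd parts, $l_e(t)=(l(t)+l(-t))/2$ and $l_o(t)=(l(t)-l(-t))/2$. Then $l(yt)=l_e(t)+y\,l_o(t)$. The loss is a \lol~if $l_o(t)=at$ for some $a$; here $|a|\le1$. Logistic and square loss are examples, and a \lol~need not be convex. For such losses \citep{pnnc},
\begin{equation}\label{eq:fact}
R(\tht)=\E\, l_e(\ip{\tht}{\x})+a\ip{\tht}{\mo},\qquad \mo=\E[y\x].
\end{equation}
A verifier therefore needs only one fact about the labels: the value of $\ip{\mo}{\uu}$ for each $\uu\in\cU$, up to $O(\epsilon)$. Estimating these values can take order $d/\epsilon^2$ examples. We show next that checking them is cheaper.

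\section{Certifying the mean operator}\label{sec:cert}

We allow weights on the examples, which will serve for convex losses.

\begin{definition}
The mean operator with weight $w:\cX\times\{-1,1\}\to[-1,1]$ is $\mo_w=\E[w(\x,y)\,y\x]$.
\end{definition}

If the observations were isotropic, a standard test would check a claimed value of $\mo_w$ with about $\sqrt d$ examples. Whitening them takes at least $d$ observations, which the verifier cannot afford. We let the prover supply those observations, and design a test that stays sound if they are forged.

Given $\x_1,\dots,\x_k$, put $M=\sum_i\x_i\x_i^\top$. Their \emph{whitening} is the triple
$$
\cE=\{M^{1/2}\vv:\|\vv\|\le1\},\qquad \Sigma=M/k,\qquad \phi(\x)=(\Sigma^+)^{1/2}\x\cdot1\{\x\in\cE\}.
$$
It uses no labels. We always have $\|\phi(\x)\|^2\le k$, and $\Sigma^{1/2}\phi(\x)=\x$ on $\cE$. An honest whitening works for every distribution.

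\begin{lemma}\label{lem:white}
Let $\x_1,\dots,\x_k,\x$ be i.i.d.\ in $\R^d$. In expectation over $\x_1,\dots,\x_k$, the quantity $\Pb_{\x}(\x\notin\cE)$ is at most $2d/k$, and $\|\E_{\x}\phi(\x)\phi(\x)^\top\|_F^2$ is at most $16d$.
\end{lemma}

(Proof in \ref{pf:white}) The first bound is the usual leave-one-out argument for leverage scores, as in \citet{clmmps}. The second leaves two points out.

Now let $\bm\xi$ be a random vector and $\bm\nu$ its claimed mean. Draw $2n$ independent copies $\vv_1,\dots,\vv_n,\vv'_1,\dots,\vv'_n$ of $\bm\xi-\bm\nu$, and compute
$$
T_1=\frac1{n^2}\sum_{i,j}\ip{\vv_i}{\vv'_j},\qquad T_2=\frac1{n^2}\sum_{i,j}\ip{\vv_i}{\vv'_j}^2 .
$$
The \emph{mean test of radius $r$} accepts if $T_1\le r^2/2$ and $T_2\le\Phi^2/2$, where $\Phi=nr^2/1000$.

\begin{lemma}\label{lem:test}
Suppose $\|\bm\xi\|^2\le k$, $\|\bm\nu\|^2\le k$, $r\in(0,1]$ and $n\ge C(\sqrt d/r^2+\sqrt k/r)$, for a large universal constant $C$.
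\begin{enumerate}
\item If $\|\E\bm\xi-\bm\nu\|\ge r$, the test rejects with probability at least $0.99$.
\item If $\|\E\bm\xi-\bm\nu\|\le r/2$ and $\|\E\bm\xi\bm\xi^\top\|_F\le40\sqrt d$, it accepts with probability at least $0.99$.
\end{enumerate}
\end{lemma}

(Proof in \ref{pf:test}) The first claim has no condition on the covariance: when the variance is large enough to spoil $T_1$, the statistic $T_2$ detects it. Statistics like $T_1$ are classical \citep{cq}. Guarding them with squared inner products is an idea of \citet{ccklw}, who test means on the Boolean cube.

Algorithm~\ref{alg:cert} combines the two lemmas. On a first reading, take $p=1$, so that the whole whitening is untrusted. For $p<1$, the verifier whitens most of the distribution with its own observations, and relies on the prover only for a part of mass about $p$.

\begin{algorithm}[t]
\caption{$\mo$\textsc{certify}}\label{alg:cert}
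\textbf{Input}: weight $w$; untrusted sample $\tilde\cS$; $\epsilon\in(0,1)$, $p\in[\epsilon,1]$, $r\in(0,1]$.\\
Set $k_0=\lceil200d/p\rceil$, $k_1=\lceil6400d/\epsilon\rceil$, $\tau=\min\{\epsilon/32,r/2\}$ and $N=\lceil4000d/\tau^2\rceil$.\\
Reject unless $\tilde\cS$ consists of $k_1+N$ elements of $\cX\times\{-1,1\}$.
\begin{enumerate}
\item If $p<1$, let $(\cE_0,\Sigma_0,\phi_0)$ be the whitening of $k_0$ trusted observations. If $p=1$, let $\cE_0=\emptyset$, $\Sigma_0=0$ and $\phi_0=\bm0$.
\item Take the first $k_1$ observations of $\tilde\cS$ and replace those in $\cE_0$ by $\bm0$. Reject if more than $pk_1$ are nonzero. Let $(\cE_1,\Sigma_1,\phi)$ be the whitening of these $k_1$ vectors, and $\phi_1(\x)=\phi(\x)1\{\x\notin\cE_0\}$.
\item Draw $\lceil3200/\epsilon\rceil$ fresh trusted observations. Reject if the fraction outside $\cE_0\cup\cE_1$ exceeds $\epsilon/16$.
\item For $j=0,1$, let $\bm\xi_j=w(\x,y)\,y\,\phi_j(\x)$, and let $\bm\nu_j$ be its average on the last $N$ examples of $\tilde\cS$.
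\item On fresh trusted examples, run the mean test for $(\bm\xi_j,\bm\nu_j)$ with $k=k_j$ and radii $r_0=r$, $r_1=\epsilon/(8\sqrt p)$. Skip $j=0$ if $p=1$. Reject if a test rejects.
\end{enumerate}
\textbf{Output}: $\hat\mo=\Sigma_0^{1/2}\bm\nu_0+\Sigma_1^{1/2}\bm\nu_1$.
\end{algorithm}

\begin{theorem}[Certification]\label{th:cert}
Algorithm~\ref{alg:cert} uses $O(d/\epsilon^2+d/r^2)$ untrusted examples and $O(\sqrt d\,(p/\epsilon^2+1/r^2))$ trusted ones. If $p<1$, it also uses $O(d/p)$ trusted unlabelled observations.
\begin{enumerate}
\item For every fixed $w$ and $\tilde\cS$, with probability at least $0.99$ it rejects or returns $\hat\mo$ such that
$$|\ip{\hat\mo-\mo_w}{\uu}|\le\epsilon/2+r\|\Sigma_0^{1/2}\uu\|\qquad\text{for all }\uu\in\cU.$$
\item If $w$ is fixed and $\tilde\cS$ is i.i.d.\ from $\cD$, with probability at least $0.9$ it returns $\hat\mo$ such that $|\ip{\hat\mo-\mo_w}{\uu}|\le3\epsilon/16$ for all $\uu\in\cU$.
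\end{enumerate}
\end{theorem}

\begin{proof}
Since $p\ge\epsilon$, both $\sqrt{k_0}/r_0$ and $\sqrt{k_1}/r_1$ are $O(\sqrt d\,(p/\epsilon^2+1/r^2))$. The sample sizes then follow from Lemma~\ref{lem:test}.

Put $\pi=\Pb(\x\notin\cE_0\cup\cE_1)$ and $\eta_j=\|\bm\nu_j-\E\bm\xi_j\|$. Every observation satisfies
$$\x=\Sigma_0^{1/2}\phi_0(\x)+\Sigma_1^{1/2}\phi_1(\x)+\x\,1\{\x\notin\cE_0\cup\cE_1\}.$$
If Step 2 does not reject, $\Sigma_1$ is built from at most $pk_1$ nonzero points, all in $\cX$. Thus $\uu^\top\Sigma_1\uu\le4p$ on $\cU$, whatever the prover sent. It follows that
\begin{equation}\label{eq:err}
|\ip{\hat\mo-\mo_w}{\uu}|\le\eta_0\|\Sigma_0^{1/2}\uu\|+2\sqrt p\,\eta_1+2\pi .
\end{equation}
By Chebyshev's inequality, Step 3 rejects with probability at least $0.99$ if $\pi>\epsilon/8$. It passes with probability at least $0.99$ if $\pi\le\epsilon/32$.

For the first claim, condition on Step 1, which fixes $\pi,\eta_0,\eta_1$. If $\pi>\epsilon/8$ or some $\eta_j>r_j$, the algorithm rejects with probability at least $0.99$. Otherwise \eqref{eq:err} gives the bound.

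For the second claim, apply Lemma~\ref{lem:white} to $\x$ and then, given $\cE_0$, to $\x1\{\x\notin\cE_0\}$. By Markov's inequality, each of the following four events fails with probability at most $0.01$: Step 2 passes; $\pi\le\epsilon/32$; and $\|\E\phi_j\phi_j^\top\|_F\le40\sqrt d$ for $j=0,1$. Assume they all hold. Since $0\preceq\E\bm\xi_j\bm\xi_j^\top\preceq\E\phi_j\phi_j^\top$, the matrix $\E\bm\xi_j\bm\xi_j^\top$ has Frobenius norm at most $40\sqrt d$ and trace at most $40d$. Hence $\E\eta_j^2\le40d/N$, and each event $\eta_j\le\tau$ fails with probability at most $0.01$. As $\tau\le r_j/2$, Step 3 and the two tests then each fail with probability at most $0.01$. The total failure probability is at most $0.09$. Finally $\|\Sigma_0^{1/2}\uu\|\le2$, so \eqref{eq:err} is at most $4\tau+\epsilon/16\le3\epsilon/16$.
\end{proof}

\section{Verification with untrusted data}\label{sec:ver}

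For a \lol, the certified vector can be substituted directly into the factorization.

\begin{corollary}\label{cor:lol}
For every \lol, convex or not, $\Lab_l(d,\epsilon)=O(\sqrt d/\epsilon^2)$.
\end{corollary}

\begin{proof}
The prover sends a sample, on which the verifier runs Algorithm~\ref{alg:cert} with $w=1$ and $p=r=1$. With $O(d/\epsilon^2)$ trusted observations, it also estimates $\E\,l_e(\ip{\tht}{\x})$ within $\epsilon/4$ on all of $\cH$, with probability $0.99$ (Lemma~\ref{lem:uc}). Unless it has rejected, it outputs a minimizer of the resulting estimate of \eqref{eq:fact}. On the events of Theorem~\ref{th:cert}, every difference of two risks is estimated within $\epsilon/2+|a|\epsilon/2\le\epsilon$. The output is then $\epsilon$-optimal.
\end{proof}

For a convex loss, even the unlabelled data can be spared. Fix the prover's model $\tht$, suppose $l$ is differentiable, and set $w(\x,y)=l'(y\ip{\tht}{\x})$. Then $\nabla R(\tht)=\mo_w$, and convexity gives $R(\tht)-R(\tht')\le\ip{\mo_w}{\tht-\tht'}$. This bound depends on $\cD$ only through a mean operator, which Algorithm~\ref{alg:ver} certifies. Non-differentiable losses are smoothed first.

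\begin{algorithm}[t]
\caption{$\mo$\textsc{certify} applied to a convex loss}\label{alg:ver}
\textbf{Prover}: send an empirical risk minimizer $\tht$ and an independent sample $\tilde\cS$.\\
\textbf{Verifier}:
\begin{enumerate}
\item Reject if $\tht\notin\cH$. Set $w(\x,y)=l'(y\ip{\tht}{\x})$.
\item Compute $\hat\mo\leftarrow\mo\textsc{certify}(w,\tilde\cS,\epsilon,p,r)$, and reject if it rejects.
\item Output $\tht$ if $\max_{\tht'\in\cH}\ip{\hat\mo}{\tht-\tht'}\le\epsilon/4$, and reject otherwise.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:convex}
Every convex loss has a one-message protocol in which the verifier uses $O(\sqrt d/\epsilon^2)$ examples and the honest prover uses $O(d/\epsilon^2)$.

If $l$ is $\alpha$-strongly convex, there are also one-message protocols in which the honest prover uses $O(d/\epsilon^2+d/(\alpha\epsilon))$ examples and the verifier uses either
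\begin{enumerate}
\item $O\big(d^{3/4}/\epsilon+\sqrt d/(\alpha\epsilon)\big)$ examples, or
\item $O\big(\sqrt d/(\alpha\epsilon)\big)$ examples and $O(d/\epsilon)$ unlabelled observations.
\end{enumerate}
\end{theorem}

(Proof in \ref{pf:convex}) The verifier does no training. Its work consists of polynomial-time linear algebra, membership tests for $\cX$ and $\cH$, and one linear maximization over $\cH$.

Under strong convexity, the curvature of the risk absorbs the error term $r\|\Sigma_0^{1/2}\uu\|$, with $r$ as large as order $\sqrt{\alpha\epsilon}$. This works only for the trusted matrix $\Sigma_0$, since $\Sigma_1$ may overstate the curvature. Building $\Sigma_0$ costs $d/p$ observations, and checking the remaining mass costs $\sqrt d\,p/\epsilon^2$ examples. The two costs are equal at $p=\epsilon d^{1/4}$, where both are $d^{3/4}/\epsilon$.

\section{Limits of verification}\label{sec:lower}

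The bounds of this section allow any number of messages, and an honest prover that knows $\cD$.

\begin{theorem}\label{th:lowconvex}
Let $l$ be convex, with $l(t)<l(0)$ for some $t>0$. Then
$$
\Ver_l(d,\epsilon)=\Omega\Big(\min\Big\{\frac{\sqrt d}{\epsilon^2},\frac{d^{3/4}}{\epsilon}\Big\}\Big),\qquad
\Lab_l(d,\epsilon)=\Omega\Big(\frac{\sqrt d}{\epsilon}\Big),
$$
and learning needs $\Omega(d/\epsilon)$ labels. If $l$ is also affine near $0$, then $\Lab_l(d,\epsilon)=\Omega(\sqrt d/\epsilon^2)$ and learning needs $\Omega(d/\epsilon^2)$ labels. All these bounds hold for improper outputs too.
\end{theorem}

(Proof in \ref{pf:lowconvex}) The first bound perturbs both terms of \eqref{eq:fact} along the same hidden direction. The labels create a small mean operator, and the observations remove almost all the curvature. A model can then move far in that direction and profit from a signal that is too weak to detect. For hinge loss, the theorem also shows that our honest prover uses an optimal number of examples, because prover and verifier together form a learner.

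\subsection{Only convex and linear-odd losses allow a saving}

The two sufficient conditions of Section~\ref{sec:ver} are also necessary.

\begin{theorem}\label{th:nonconvex}
If $l$ is not convex, then $\Ver_l(d,\epsilon)=\Theta(d/\epsilon^2)$. If $l$ is neither convex nor a \lol, then $\Lab_l(d,\epsilon)=\Theta(d/\epsilon^2)$.
\end{theorem}

(Proof in \ref{pf:nonconvex}) Any failure of convexity lets us create exponentially many equally good models. We then favour one of them while keeping the mean operator fixed. If $l_o$ is not linear, this can be done through the labels alone. For a \lol~it must be done through the observations, which is why unlabelled data help in Corollary~\ref{cor:lol}.

Theorem~\ref{th:nonconvex} concerns verifiers whose output lies in $\cH$. For classification error, this restriction can be dropped.

\begin{theorem}\label{th:01}
Verifying halfspaces in $\R^d$ under $01$ loss requires $\Omega(d/\epsilon^2)$ labelled examples. This holds even if the marginal of $\x$ is known and the verifier may output any classifier.
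\end{theorem}

(Proof in \ref{pf:01}) This matches the \textsc{vc} bound for agnostic learning.

\section{Discussion and conclusion}\label{sec:disc}

\noindent\textbf{Why the prover sends data}~~Testing a given model without help can be harder than verifying it. Take $l(t)=1-t$, $\cH=[-1,1]^d$, observations in $\{\e_1,\dots,\e_d\}$ and balanced labels. The excess risk of $\tht=\bm0$ is the total variation distance between the two class-conditional distributions. Deciding whether it is zero or at least a small constant takes $\Omega(d^{2/3})$ examples \citep{cdvv}. In this example our whitening resembles the flattening of \citet{dk}, which \citet{airs} combine with untrusted predictions. \\

\noindent\textbf{Higher confidence}~~In Algorithm~\ref{alg:ver}, the verifier can repeat its check of the same $\tht$ on fresh trusted and untrusted samples, and take a majority vote. Given the message, the repetitions are independent. The honest model is good with high probability by McDiarmid's inequality applied to Lemma~\ref{lem:uc}. Failure probability $\gamma$ thus costs a factor $O(\log(1/\gamma))$. \\

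\noindent\textbf{Beyond margin losses}~~Theorem~\ref{th:cert} uses boundedness only through $|\ip{\uu}{\x}|\le2$. Consider any loss $f(\tht,z)$ that is convex and differentiable in $\tht$, with bounded gradients satisfying $|\ip{\nabla f}{\uu}|\le2$ on $\cU$. Apply Algorithm~\ref{alg:cert} with $\x=\nabla f(\tht,z)$ and $y=w=p=r=1$. The proof of Theorem~\ref{th:convex} gives a sound verifier with $O(\sqrt d/\epsilon^2)$ examples. It is complete whenever the honest model satisfies \eqref{eq:gap} below. This includes multiclass logistic regression, with $d$ the number of parameters. \\

\noindent\textbf{What remains open}~~Our rates are worst-case over $(\cX,\cH)$, and particular geometries can be easier. For convex losses outside the first two rows of Table~\ref{tab}, Theorems~\ref{th:convex} and~\ref{th:lowconvex} leave a gap when $\epsilon\ll d^{-1/4}$. For strongly convex losses, our honest prover uses order $d/\epsilon^2$ examples although learning takes $d/\epsilon$; we do not know its optimal sample size. We also do not characterize verification for general \textsc{vc} classes. \\

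In summary, the mean operator is quadratically cheaper in $d$ to check than to estimate. Verification of linear models beats learning in the cases where this vector certifies optimality: through factorization for linear-odd losses, and through the gradient for convex ones.

\begin{thebibliography}{99}\small
\bibitem[Aliakbarpour et al.(2024)]{airs} M.~Aliakbarpour, P.~Indyk, R.~Rubinfeld and S.~Silwal. Optimal algorithms for augmented testing of discrete distributions. In \emph{NeurIPS}, 2024.
\bibitem[Bun et al.(2026)]{bdf} M.~Bun, R.~Desai and R.~Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
\bibitem[Canonne et al.(2021)]{ccklw} C.~Canonne, X.~Chen, G.~Kamath, A.~Levi and E.~Waingarten. Random restrictions of high dimensional distributions and uniformity testing with subcube conditioning. In \emph{SODA}, 2021.
\bibitem[Chan et al.(2014)]{cdvv} S.-O.~Chan, I.~Diakonikolas, G.~Valiant and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}, 2014.
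\bibitem[Chen and Qin(2010)]{cq} S.~X.~Chen and Y.-L.~Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics}, 38, 2010.
\bibitem[Chiesa and Gur(2018)]{cg} A.~Chiesa and T.~Gur. Proofs of proximity for distribution testing. In \emph{ITCS}, 2018.
\bibitem[Cohen et al.(2015)]{clmmps} M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem[Diakonikolas and Kane(2016)]{dk} I.~Diakonikolas and D.~Kane. A new approach for testing properties of discrete distributions. In \emph{FOCS}, 2016.
\bibitem[Goldwasser et al.(2021)]{grsy} S.~Goldwasser, G.~Rothblum, J.~Shafer and A.~Yehudayoff. Interactive proofs for verifying machine learning. In \emph{ITCS}, 2021.
\bibitem[Gonen and Shalev-Shwartz(2018)]{gs} A.~Gonen and S.~Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. \emph{JMLR}, 18, 2018.
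\bibitem[Gur et al.(2024)]{gur} T.~Gur, M.~M.~Jahanara, M.~M.~Khodabandeh, N.~Rajgopal, B.~Salamatian and I.~Shinkar. On the power of interactive proofs for learning. In \emph{STOC}, 2024.
\bibitem[Ingster and Suslina(2003)]{is} Y.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
\bibitem[Kong and Valiant(2018)]{kv} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem[Mutreja and Shafer(2023)]{ms} S.~Mutreja and J.~Shafer. PAC verification of statistical algorithms. In \emph{COLT}, 2023.
\bibitem[Ngo and Kim(2026)]{nk} M.~Ngo and M.~P.~Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.
\bibitem[Patrini et al.(2016)]{pnnc} G.~Patrini, F.~Nielsen, R.~Nock and M.~Carioni. Loss factorization, weakly supervised learning and label noise robustness. In \emph{ICML}, 2016. arXiv:1602.02450.
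\bibitem[van der Vaart and Wellner(1996)]{vw} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\appendix
\section*{Appendices}
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:white}}\label{pf:white}

For a list of vectors $\bm z_1,\bm z_2,\dots$ in $\R^d$, let $H_{ij}=\bm z_i^\top(\sum_t\bm z_t\bm z_t^\top)^+\bm z_j$. The matrix $H$ is an orthogonal projection of rank at most $d$. Hence $\sum_iH_{ii}\le d$ and $\sum_{i,j}H_{ij}^2\le d$.

First take the list $\x_1,\dots,\x_k,\x$. By exchangeability, $\E H_{k+1,k+1}\le d/(k+1)$. If $\x$ is outside the range of $M$, this entry equals $1$. Otherwise it equals $g/(1+g)$ with $g=\x^\top M^+\x$, and $\x\notin\cE$ means $g>1$. So $\x\notin\cE$ implies $H_{k+1,k+1}>1/2$, and Markov's inequality gives the first bound.

Now append a further independent copy $\x'$. Exchangeability gives $\E H_{k+1,k+2}^2\le d/k^2$. Suppose $\x,\x'\in\cE$. Let $W$ be the matrix with columns $\x,\x'$, and put $G=W^\top M^+W$. Both columns lie in the range of $M$. By the Woodbury identity on that range, the last $2\times2$ block of $H$ is
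$$W^\top(M+WW^\top)^+W=I-(I+G)^{-1}.$$
Therefore $H_{k+1,k+2}=G_{12}/\det(I+G)$, where $0<\det(I+G)\le(1+G_{11})(1+G_{22})\le4$. We obtain
$$|\ip{\phi(\x)}{\phi(\x')}|=k|G_{12}|\le4k|H_{k+1,k+2}|.$$
If either point is outside $\cE$, the inner product is zero and the same bound holds. Finally,
$$\E\|\E_{\x}\phi(\x)\phi(\x)^\top\|_F^2=\E\ip{\phi(\x)}{\phi(\x')}^2\le16d. \eqno\square$$

\subsection{Proof of Lemma \ref{lem:test}}\label{pf:test}

Let $\vv=\bm\xi-\bm\nu$, so that $\|\vv\|^2\le4k$. Put $\eta=\|\E\vv\|$, $S=\E\vv\vv^\top$ and $F=\|S\|_F$. Then $\E T_1=\eta^2$ and $\E T_2=F^2$. In a double sum, terms that share no sample are independent. So for any symmetric kernel $K$,
$$
\mathrm{Var}\Big(\frac1{n^2}\sum_{i,j}K(\vv_i,\vv'_j)\Big)\le\frac{\E K(\vv,\vv')^2}{n^2}+\frac{2\,\E\big(\E[K(\vv,\vv')\mid\vv]\big)^2}{n}.
$$
For $T_1$, we use $\E\ip{\vv}{\E\vv}^2\le F\eta^2$. For $T_2$, the kernel lies in $[0,16k^2]$ and its conditional mean $\vv^\top S\vv$ lies in $[0,4kF]$; both have expectation $F^2$. Hence
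\begin{equation}\label{eq:var}
\mathrm{Var}\,T_1\le\frac{F^2}{n^2}+\frac{2F\eta^2}{n},\qquad
\mathrm{Var}\,T_2\le\frac{16k^2F^2}{n^2}+\frac{8kF^3}{n}.
\end{equation}

\emph{First claim.} Suppose $F\ge\Phi$. Acceptance requires $T_2\le F^2/2$. By \eqref{eq:var} and Chebyshev's inequality, this has probability at most $4(t^2+2t)$, where
$$t=\frac{4k}{nF}\le\frac{4000k}{n^2r^2}\le\frac{4000}{C^2}.$$
This is below $0.01$ for large $C$. Suppose instead $F<\Phi$, so that $F/n\le\eta^2/1000$. Acceptance requires $T_1\le\eta^2/2$, which has probability at most $4(10^{-6}+2\cdot10^{-3})<0.01$.

\emph{Second claim.} We have $S=\mathrm{Cov}(\bm\xi)+(\E\vv)(\E\vv)^\top$ and $0\preceq\mathrm{Cov}(\bm\xi)\preceq\E\bm\xi\bm\xi^\top$. Thus $F\le41\sqrt d\le\Phi/100$ for large $C$. Markov's inequality gives $\Pb(T_2>\Phi^2/2)\le2\cdot10^{-4}$. Since $\eta^2\le r^2/4$ and $F/n\le10^{-5}r^2$, Chebyshev's inequality gives
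$$\Pb(T_1>r^2/2)\le16\,\mathrm{Var}(T_1)/r^4\le10^{-4}. \eqno\square$$

\subsection{Proof of Theorem \ref{th:convex}}\label{pf:convex}

We first record a standard uniform convergence bound.

\begin{lemma}\label{lem:uc}
Let $f$ be $1$-Lipschitz, and let $g:[-1,1]\to[-1,1]$ be nondecreasing. Consider the two classes of functions of $(\x,y)$
$$\{f(y\ip{\tht}{\x}):\tht\in\cH\},\qquad\{g(y\ip{\tht}{\x})\,y\ip{\uu}{\x}:\tht\in\cH,\ \uu\in\cU\}.$$
For each class, the largest deviation between a mean and its average on $n$ i.i.d.\ examples has expectation $O(\sqrt{d/n})$.
\end{lemma}

\begin{proof}
We use three facts from \citet{vw}. A $d$-dimensional space of functions is \textsc{vc}-subgraph of index $O(d)$, and so is its composition with a fixed monotone map (Lemmas 2.6.15 and 2.6.18). Any subclass bounded by $2$ then has $L_2(Q)$ covering numbers at most $(C/t)^{Cd}$ at scale $t\in(0,1)$, for every probability measure $Q$ (Theorem 2.6.7). A class bounded by $2$ with such covering numbers has expected uniform deviation $O(\sqrt{d/n})$ (Theorem 2.14.1). We may assume $f(0)=0$. The covering bound is preserved, with a larger $C$, under Lipschitz maps and under products of two bounded classes.
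\end{proof}

\emph{Smoothing.} Let $\rho=\epsilon/8$ and $\bar l(t)=\E\,l((1-\rho)t+\rho Z)$, with $Z$ uniform on $[-1,1]$. This loss is convex, $1$-Lipschitz, continuously differentiable, and within $\epsilon/4$ of $l$. It is $\alpha/2$-strongly convex if $l$ is $\alpha$-strongly convex. A model that is $\epsilon/2$-optimal for $\bar l$ is $\epsilon$-optimal for $l$. At the cost of constant factors, we may therefore assume that $l$ is continuously differentiable.

\emph{Parameters.} For a general convex loss, take $p=r=1$. For an $\alpha$-strongly convex loss, note that $\alpha\le1$ and take $r=\sqrt{\alpha\epsilon}/15$. Take $p=\min\{1,\epsilon d^{1/4}\}$ for item 1, and $p=\epsilon$ for item 2. Theorem~\ref{th:cert} gives the stated sample sizes.

\emph{Completeness.} The prover minimizes the empirical risk $\hat R$ on $O(d/\epsilon^2)$ examples. First-order optimality gives $\ip{\nabla\hat R(\tht)}{\tht-\tht'}\le0$ for all $\tht'\in\cH$. By Lemma~\ref{lem:uc} with $g=l'$, with probability at least $0.99$,
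\begin{equation}\label{eq:gap}
\max_{\tht'\in\cH}\ip{\nabla R(\tht)}{\tht-\tht'}\le\epsilon/16 .
\end{equation}
By convexity, such a $\tht$ is $\epsilon$-optimal. The sample $\tilde\cS$ is independent of $\tht$, and $\nabla R(\tht)=\mo_w$. By the second claim of Theorem~\ref{th:cert}, with probability at least $0.9$ the verifier obtains $\hat\mo$ with $\max_{\tht'}\ip{\hat\mo}{\tht-\tht'}\le\epsilon/16+3\epsilon/16=\epsilon/4$. It then outputs $\tht$.

\emph{Soundness.} Fix the message, which is independent of the trusted data. Let $\tht^\star$ minimize $R$ on $\cH$, and put $\uu=\tht-\tht^\star$ and $s^2=\E\ip{\uu}{\x}^2$. With $\alpha=0$ in the general convex case,
$$R(\tht)-R(\tht^\star)\le\ip{\mo_w}{\uu}-\alpha s^2/2 .$$
By the first claim of Theorem~\ref{th:cert}, outside an event of probability $0.01$, acceptance implies
$$R(\tht)-R(\tht^\star)\le\epsilon/4+\epsilon/2+r\|\Sigma_0^{1/2}\uu\|-\alpha s^2/2 .$$
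If $p=1$, then $\Sigma_0=0$ and we are done. Otherwise $\E\|\Sigma_0^{1/2}\uu\|^2=s^2$, because $\uu$ was fixed before $\Sigma_0$ was drawn. So with probability at least $0.99$,
$$r\|\Sigma_0^{1/2}\uu\|\le10rs\le\alpha s^2/2+50r^2/\alpha\le\alpha s^2/2+\epsilon/4 .$$
A model that is not $\epsilon$-optimal is thus accepted with probability at most $0.02$. \hfill$\square$

\subsection{A planted family for the lower bounds}\label{pf:plant}

Let $q=\lfloor(d-1)/3\rfloor$, and split the first $3q$ coordinates into three blocks of size $q$. A \emph{draw} consists of an index $i_t$ in each block $t=1,2,3$, signs $s_1,s_2,s_3,y$, and a flag. Under the law $P_0$ all of these are independent. The indices and signs are uniform, and the flag is \emph{active} with probability $p$.

For $\sg\in\{-1,1\}^{3q}$, padded with zeros when used as a model, put $b_t=s_t\sigma_{i_t}$. Fix
$$\chi\in\{b_1b_2,\ y\,b_1b_2,\ y\,b_1b_2b_3\},$$
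and numbers $\delta\ge0$ and $\beta$ with $2\delta+|\beta|\le1$. The law $P_{\sg}$ has density with respect to $P_0$ equal to $1$ on inactive draws, and to
$$1+\delta\,y(b_1+b_2)+\beta\chi$$
on active draws. In each proof below, an example is a fixed function of a draw that does not involve $\sg$. This defines distributions $\cD_0$ and $\cD_{\sg}$. We write $R_0$ and $R_{\sg}$ for their risks.

In all our uses, $\x$ does not depend on the sign $y$ of the draw. So if $\beta=0$, or if $\chi$ contains $y$, the marginal of $\x$ is the same under $\cD_0$ and every $\cD_{\sg}$. The verifier can then generate unlabelled observations by itself, and a lower bound on examples is also a lower bound on labels.

\begin{lemma}\label{lem:plant}
For each $\kappa>0$ there are $c>0$ and $q_0$ such that the following holds for $q\ge q_0$. Suppose that every allowed output is $\epsilon$-optimal under $\cD_{\sg}$ for at most a fraction $2e^{-\kappa q}$ of all $\sg$. Then:
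\begin{enumerate}
\item If $mp(\delta^2+\beta^2)\le2cq$, any learner with $m$ examples finds an $\epsilon$-optimal output with probability at most $0.1$, on average over $\sg$.
\item If $mp\delta^2\le c\sqrt q$ and $mp\beta^2\le cq$, there is no verification protocol with $m$ examples.
\end{enumerate}
\end{lemma}

The proof uses Fano's inequality, the second moment method \citep{is}, and a prover that simulates honest behaviour on $\cD_0$, as in \citet{grsy} and \citet{ms}.

\begin{proof}
Take $c=\min\{\kappa,1\}/100$ and let $\sg$ be uniform. The functions $yb_1$, $yb_2$ and $\chi$ are orthonormal and centred on active draws. Hence $\mathrm{KL}(P_{\sg}\|P_0)$ is at most the chi-square divergence $p(2\delta^2+\beta^2)$. Under the first condition, $m$ examples carry at most $4cq$ nats of information about $\sg$. By Fano's inequality, the success probability is at most $(4cq+\ln2)/(\kappa q-\ln2)$. This is at most $0.1$ for large $q$.

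For the second claim, put $\lambda=mp\delta^2$ and $\zeta=mp\beta^2$. Let $\sg'$ be an independent copy of $\sg$, and let $A_t$ be the average of $\sigma_i\sigma'_i$ on block $t$. The inner product under $P_0$ of the densities of $P_{\sg}$ and $P_{\sg'}$ is nonnegative and equals
$$1+p\delta^2(A_1+A_2)+p\beta^2B,$$
where $B$ is $A_1A_2$ or $A_1A_2A_3$. In both cases $B\le(A_1^2+A_2^2)/2$. Let $D$ be the chi-square divergence of $\E_{\sg}P_{\sg}^m$ from $P_0^m$. Then
$$1+D\le\big(\E\exp(\lambda A_1+\zeta A_1^2/2)\big)^2 .$$
Let $Z$ be a standard Gaussian. Using $\E e^{tA_1}\le e^{t^2/(2q)}$, we get
$$
\E e^{\lambda A_1+\zeta A_1^2/2}=\E e^{(\lambda+\sqrt\zeta Z)A_1}\le\E e^{(\lambda^2+\zeta Z^2)/q}=\frac{e^{\lambda^2/q}}{\sqrt{1-2\zeta/q}} .
$$
Hence $1+D\le e^{0.0002}/0.98<1.04$. The total variation distance is at most $\sqrt D/2\le0.1$.

Now consider the prover that always behaves as the honest prover would on $\cD_0$. Together with the verifier it forms an algorithm whose only input is the $m$ trusted examples. On $\cD_0$ this algorithm produces an output with probability at least $2/3$. On $\cD_{\sg}$ it does so with probability at least $2/3-0.1$, on average over $\sg$. By the first claim, it produces an $\epsilon$-optimal output with average probability at most $0.1$. So for some $\sg$ it produces an output that is not $\epsilon$-optimal with probability at least $2/3-0.2>1/3$. This contradicts soundness.
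\end{proof}

\subsection{Proof of Theorem \ref{th:lowconvex}}\label{pf:lowconvex}

Fix $t_0\in(0,1]$ with $\Delta=l(0)-l(t_0)>0$, and assume $\epsilon\le\Delta/4$. Let $\cH=[-1,1]^d$ and let $\cX$ be the $\ell_1$ unit ball. The label of an example is $y$. Its observation is $\x=(s_1\e_{i_1}+s_2\e_{i_2})/2$ on active draws, and $\x=\bm0$ otherwise. Take $\chi=b_1b_2$. In each case below we choose the parameters so that
\begin{equation}\label{eq:planted}
p\delta\Delta=2\epsilon\qquad\text{and}\qquad R_{\sg}(t_0\sg)=l(0)-2\epsilon .
\end{equation}

We first check that \eqref{eq:planted} implies the hypothesis of Lemma~\ref{lem:plant}. Fix $h:\cX\to[-1,1]$. A subgradient of $l$ at $0$ gives $R_{\sg}(h)\ge l(0)-|\E_{\cD_{\sg}}\,yh(\x)|$. Only the term in $\delta$ contributes to this expectation, so
$$\E_{\cD_{\sg}}\,yh(\x)=\frac{p\delta}{q}\sum_{i=1}^{2q}\sigma_ih_i .$$
Here $h_i=\E_{P_0}[s_th(\x)\mid\text{active},\,i_t=i]\in[-1,1]$ for $i$ in block $t$, which does not depend on $\sg$. If $h$ is $\epsilon$-optimal, then $|\sum_i\sigma_ih_i|\ge q\Delta/2$. By Hoeffding's inequality, this holds for at most a fraction $2e^{-q\Delta^2/16}$ of all $\sg$.

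\emph{The bound on $\Ver_l$.} Take $\beta=-(1-2\delta)$. On active draws, the pair $(yb_1,yb_2)$ equals $(1,1)$ with probability $\delta$ and never equals $(-1,-1)$. So the margin $y\ip{\sg}{\x}$ is $1$ with overall probability $p\delta$, and $0$ otherwise. Thus \eqref{eq:planted} holds whenever $p\delta\Delta=2\epsilon$. Choose
$$\delta=\max\{d^{-1/4}/2,\ 2\epsilon/\Delta\}\le1/2,\qquad p=2\epsilon/(\delta\Delta)\le1 .$$
Since $\delta^2\ge1/(4\sqrt d)$, we have $\sqrt q/\delta^2=O(q)$. Lemma~\ref{lem:plant} then gives
$$
m\ge\frac cp\min\Big\{\frac{\sqrt q}{\delta^2},\,q\Big\}
=\Omega\Big(\frac{\sqrt d}{\epsilon\delta}\Big)
=\Omega\Big(\min\Big\{\frac{d^{3/4}}{\epsilon},\frac{\sqrt d}{\epsilon^2}\Big\}\Big).
$$

\emph{The bound on $\Lab_l$.} In the same family take $\delta=1/2$ and $p=4\epsilon/\Delta$. Now $\beta=0$, so the marginal is fixed. Lemma~\ref{lem:plant} shows that verification needs $\Omega(\sqrt d/\epsilon)$ labels and learning needs $\Omega(d/\epsilon)$.

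\emph{Losses affine near $0$.} Shrink $t_0$ so that $l$ is affine on $[-t_0,t_0]$; by convexity, $\Delta$ stays positive. Take $\beta=0$, $p=1$ and $\delta=2\epsilon/\Delta$. Then $\E\,y\ip{\sg}{\x}=\delta$, so \eqref{eq:planted} holds. Lemma~\ref{lem:plant} shows that verification needs $\Omega(\sqrt d/\epsilon^2)$ labels and learning needs $\Omega(d/\epsilon^2)$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:nonconvex}}\label{pf:nonconvex}

The upper bounds follow from Lemma~\ref{lem:uc}. We prove the two lower bounds together.

\emph{Two properties of the loss.} Since $l$ is continuous and not convex, it is not midpoint convex. So there are $c_0$ and $c_1>0$, with $|c_0|+c_1\le1$, such that the even function
$$g(t)=\big(l(c_0+c_1t)+l(c_0-c_1t)\big)/2$$
has $g(1)<g(0)$. Multiplying $c_1$ by the smallest minimizer of $g$ on $[0,1]$, we may assume that $g(t)>g(1)$ for all $t\in[0,1)$.

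If $l$ is not a \lol, put $f=l_o$ and $\chi=y\,b_1b_2$. Otherwise put $f=l_e$ and $\chi=b_1b_2$. In both cases $f$ is $1$-Lipschitz and not affine; in the second case, an affine $l_e$ would make $l$ affine. So there are $c_2$ and $c_3>0$, with $|c_2|+c_3\le1$, such that $f(c_2+c_3)+f(c_2-c_3)\ne2f(c_2)$. For $u,v\in[-1,1]$ define
$$\psi(u,v)=\varsigma\,\E_{s_1,s_2}\big[s_1s_2\,f\big(c_2+c_3(s_1u+s_2v)/2\big)\big].$$
Choose the sign $\varsigma\in\{-1,1\}$ so that $\psi(1,1)<0$, and write $\psi(1,1)=-4\Delta$. The function $\psi$ is continuous, odd in each argument, and bounded by $1$ in absolute value. Fix $t_1\in(0,1)$ such that $\psi\le-3\Delta$ on $[t_1,1]^2$, and let $\omega=\min_{[0,t_1]}g-g(1)>0$.

\emph{The distributions.} Let $\cH=\{\tht\in[-1,1]^d:\theta_d=1\}$ and let $\cX$ be the $\ell_1$ unit ball. An active draw gives the label $y$ and the observation
$$\x=c_2\e_d+c_3(s_1\e_{i_1}+s_2\e_{i_2})/2 .$$
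An inactive draw gives the label $1$ and the observation $\x=c_0\e_d+c_1s_1\e_i$, where $i=i_1$ if $s_3=1$ and $i=i_2$ otherwise. Take $\delta=0$ and $\beta=\varsigma\epsilon/(p\Delta)$, where $p$ is a small constant fixed below. For small $\epsilon$ we have $|\beta|\le1$. From $l(yt)=l_e(t)+y\,l_o(t)$ we obtain
\begin{align}
R_0(\tht)&=\frac{1-p}{2q}\sum_{i=1}^{2q}g(\theta_i)+p\,\E_{P_0}\big[l_e(\ip{\tht}{\x})\mid\text{active}\big],\nonumber\\
R_{\sg}(\tht)&=R_0(\tht)+\frac\epsilon\Delta\,\E_{i_1,i_2}\big[\sigma_{i_1}\sigma_{i_2}\,\psi(\theta_{i_1},\theta_{i_2})\big].\label{eq:nc}
\end{align}

\emph{The optimum under $\cD_{\sg}$.} The risk $R_0$ is unchanged by flipping the sign of any of the first $2q$ coordinates. So it has a minimizer $\tht^\circ$ in which these coordinates are nonnegative. Let $\gamma$ be the fraction of them that lie below $t_1$. Comparing $\tht^\circ$ with the all-ones vector gives $(1-p)\gamma\omega\le2p$. At least one of $\theta^\circ_{i_1},\theta^\circ_{i_2}$ lies below $t_1$ with probability at most $2\gamma$. Hence, for $p$ small enough in terms of $\omega$ and $\Delta$,
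$$\E\,\psi(\theta^\circ_{i_1},\theta^\circ_{i_2})\le-3\Delta(1-2\gamma)+2\gamma\le-2\Delta .$$
Multiply $\theta^\circ_i$ by $\sigma_i$ for each $i\le2q$, and substitute the result in \eqref{eq:nc}. Since $\psi$ is odd in each argument, we get $\min R_{\sg}\le\min R_0-2\epsilon$.

\emph{Conclusion.} Fix $\tht\in\cH$. If it is $\epsilon$-optimal under $\cD_{\sg}$, then \eqref{eq:nc} forces
$$\E_{i_1,i_2}\big[\sigma_{i_1}\sigma_{i_2}\,\psi(\theta_{i_1},\theta_{i_2})\big]\le-\Delta .$$
Given the second block of $\sg$, the left side is a sum of $q$ independent signs with coefficients at most $1/q$ in absolute value. By Hoeffding's inequality, the event has probability at most $e^{-q\Delta^2/2}$. Lemma~\ref{lem:plant} gives $m\ge cq/(p\beta^2)=\Omega(d/\epsilon^2)$. If $l$ is not a \lol, then $\chi$ contains $y$, and the bound applies to labels. \hfill$\square$

\subsection{Proof of Theorem \ref{th:01}}\label{pf:01}

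Assume $\epsilon\le1/8$. Take $p=1$, $\delta=0$, $\chi=y\,b_1b_2b_3$ and $\beta=-8\epsilon$. The example has label $y$ and observation $\x=s_1\e_{i_1}+s_2\e_{i_2}+s_3\e_{i_3}$. Under $\cD_{\sg}$, a classifier $h$ has error
$$\tfrac12+4\epsilon\,\E_{P_0}[b_1b_2b_3\,h(\x)].$$
The same formula covers a randomized classifier, with $h(\x)\in[-1,1]$ its mean. The halfspace
$$\mathrm{sign}\ip{\sg}{\x}=(b_1+b_2+b_3-b_1b_2b_3)/2$$
has error $1/2-2\epsilon$. So an $\epsilon$-optimal $h$ must satisfy $\E_{P_0}[b_1b_2b_3\,h(\x)]\le-1/4$. Fix $h$ and the last two blocks of $\sg$. This expectation is then a sum of $q$ independent signs with coefficients at most $1/q$ in absolute value, so the event has probability at most $e^{-q/32}$. The marginal of $\x$ is fixed, and Lemma~\ref{lem:plant} gives $m\ge cq/(64\epsilon^2)$. \hfill$\square$

\end{document}
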